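\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\mathbf e}
\newcommand{\tM}{\widetilde M}

\title{Best and worst orderings for alternating reflections\\
on cubic arrays for Laplace and Stokes problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the order of the holes affects the alternating method of reflections in three dimensions. Write the squared energy contraction factor of one sweep as $1-1/\kappa$. For $N$ holes with fixed relative separation, Park proved that $\kappa=O(N^2)$ and left open the choice of a good ordering. We show that $\kappa=O(N^{4/3})$, and we determine the best and worst orders of magnitude on cubic arrays of separated spheres in a ball, with radii comparable to the spacing. For the Stokes problem, each of the $N!$ orderings gives order $N^{4/3}$. For the Laplace problem, the checkerboard ordering gives $N^{4/3}$, whereas the lexicographic ordering gives the optimal order $N^{2/3}$, which under-relaxation reduces to $N^{1/3}$. We also bound the spectral radius from below. On these arrays, every fixed ordering of the unrelaxed Stokes iteration needs at least $cN^{8/9}/\log^3N$ sweeps to halve the worst-case error, while the damped parallel method needs only $O(N^{2/3})$ iterations.
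\end{abstract}

\section{Introduction}
We prove lower bounds for the alternating method of reflections that hold for all orderings of the holes in a cubic array. These bounds separate the Stokes problem from the Laplace problem by a power of the number $N$ of holes.

In a perforated domain, a reflection corrects the boundary values on one hole by solving a problem in which the other holes are absent. The parallel method computes all corrections from the same iterate and adds them with damping. The alternating method applies them one after another, so it requires an ordering of the holes. Convergence was studied through orthogonal projections in~\cite{HV,LLS}, and the two methods were identified with block Jacobi and block Gauss--Seidel iterations in~\cite{CGHS}.

Park~\cite{Park} recently obtained rates for separated holes, with the same dependence on $N$ for the two models. The block Jacobi condition number is $O(N^{2/3})$. For the error propagator $E$ of an alternating sweep, the number $\kappa=(1-\|E\|^2)^{-1}$, taken in the energy norm, is $O(N^2)$. This number is also the condition number for the symmetric Gauss--Seidel preconditioner. Laplace experiments on cubic arrays in~\cite[Section~4.3]{Park} show a growing difference between the lexicographic and checkerboard orderings. No ordering with a satisfactory bound is identified there, and for this reason the two-level method of~\cite{Park} uses parallel corrections.

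We first lower the general bound to $O(N^{4/3})$. We then find the best and worst orders of $\kappa$ on a class of cubic arrays containing those of~\cite{Park}. Since one slow sweep does not imply slow convergence, we also estimate $\tau=(1-\rho(E)^2)^{-1}$, where $\rho$ is the spectral radius. Up to constant factors, the number of sweeps needed to halve the worst-case error lies between $\tau$ and $\kappa$. Table~\ref{Table:results} lists the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
Model & Ordering & $\kappa$ & $\tau$\\ \hline
Laplace & every ordering & $\gtrsim N^{2/3}$ & $\gtrsim N^{2/3}/\log^2N$\\
 & lexicographic & $\eqsim N^{2/3}$ & $\lesssim N^{2/3}$\\
 & checkerboard & $\eqsim N^{4/3}$ & $\eqsim N^{4/3}$\\ \hline
Stokes & every ordering & $\eqsim N^{4/3}$ & $\gtrsim N^{8/9}/\log^3N$\\
 & lexicographic or checkerboard & $\eqsim N^{4/3}$ & $\eqsim N^{4/3}$
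\end{tabular}
\caption{Unrelaxed alternating reflections on the arrays of Assumption~\ref{Ass:array}. For the optimally damped parallel method, both quantities are $O(N^{2/3})$.}
\label{Table:results}
\end{table}

Thus, for the Stokes problem on these arrays, the unrelaxed alternating method is slower than the parallel method by a power of $N$, whichever ordering is fixed. For the Laplace problem, an under-relaxed lexicographic sweep is faster than the parallel method: it halves the error in $O(N^{1/3})$ sweeps without a coarse space. No fixed ordering and constant relaxation parameter improve this count by more than a factor of order $\log^2N$. We do not know whether the exponent $8/9$ is sharp.

The difference between the models comes from the pressure. Forces on the holes that sample a gradient generate almost no Stokes flow. Halfway through a sweep, however, such a force is split into a visited and an unvisited part. For every ordering, we construct a gradient whose two parts drive large flows. The bounds for $\tau$ need more, because $E$ is not normal in general. We reduce them to lower bounds for the skew part of the Gauss--Seidel splitting, and we estimate this part by examining how neighboring holes are placed in the ordering.

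Section~\ref{Sec:method} describes the iteration and related work. Section~\ref{Sec:upper} states the geometric assumptions and proves the general upper bound. The estimates for $\kappa$ and $\tau$ on cubic arrays are proved in Sections~\ref{Sec:energy} and~\ref{Sec:spectral}. Section~\ref{Sec:conclusion} lists the remaining questions.

\subsection{Notation}
For a symmetric positive definite (SPD) operator $C$ from a Hilbert space to its dual, $(\cdot,\cdot)_C$ and $\|\cdot\|_C$ denote the induced inner product and norm. Spaces are complexified when spectra are considered. The Euclidean norm of a finite array $f$ is $|f|$, and $\#J$ is the cardinality of $J$. The unit coordinate vectors are $\be_1,\be_2,\be_3$. The constants implicit in $\lesssim$, $\gtrsim$, $\eqsim$, and $O(\cdot)$ depend only on the parameters $\beta$ and $a_0$ of Section~\ref{Sec:upper}.

\section{The method of reflections}
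\label{Sec:method}
In this section, we recall the formulation of~\cite[Sections~2 and~3]{Park} and define the quantities to be estimated.

\subsection{Model problems and the dual formulation}
Consider a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and Lipschitz holes $O_1,\ldots,O_N$, whose closures are disjoint, lie in $\Omega$, and have connected complement in $\Omega$. Put $\Gamma_i=\partial O_i$. The Laplace problem uses $V=H_0^1(\Omega)$ and $W_i=H^{1/2}(\Gamma_i)$. The Stokes problem uses the space $V$ of divergence-free fields in $H_0^1(\Omega)^3$ and the space $W_i$ of fields in $H^{1/2}(\Gamma_i)^3$ with zero flux. In either case, let
\[
a(v,w)=\int_\Omega\nabla v:\nabla w\,dx,\qquad \|v\|_A^2=a(v,v),
\]
and let $\gamma=(\gamma_i)_i\colon V\to W=\prod_iW_i$ be the trace map. The problem is to minimize $\|v\|_A$ with $\gamma v$ prescribed.

For $\mu\in W^*$, define $u(\mu)\in V$ and $S\mu\in W$ by
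\[
a(u(\mu),w)=\langle\mu,\gamma w\rangle\quad(w\in V),\qquad S\mu=\gamma u(\mu).
\]
Then $S$ is SPD and $\|\mu\|_S=\|u(\mu)\|_A$. We write $S_{ij}$ for its blocks and $D$ for its block diagonal part. Let $P_i$ be the $a$-orthogonal projection onto $H_i=(\ker\gamma_i)^\perp$. The function $P_iw$ has the least energy among all functions with trace $\gamma_iw$ on $\Gamma_i$, and $\|P_iw\|_A=\|\gamma_iw\|_{S_{ii}^{-1}}$.

\subsection{Orderings and relaxation}
An \emph{ordering} is a total order $\prec$ on the holes. It is kept fixed from sweep to sweep and is suppressed in the notation. Write $S=D+L+L^*$, where
\[
(L\mu)_i=\sum_{j\prec i}S_{ij}\mu_j,\qquad (L^*\mu)_i=\sum_{j\succ i}S_{ij}\mu_j.
\]
A sweep with parameter $0<\omega<2$ visits the holes in this order and applies $I-\omega P_i$ to the error at hole $i$. On an error $u(\mu)$, this step subtracts $\omega S_{ii}^{-1}(S\mu)_i$ from $\mu_i$. The sweep therefore maps $u(\mu)$ to $u(E_\omega\mu)$, where
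\[
E_\omega=I-(\omega^{-1}D+L)^{-1}S.
\]
We define
\[
\kappa_\omega=\frac1{1-\|E_\omega\|_S^2},\qquad \tau_\omega=\frac1{1-\rho(E_\omega)^2},
\]
and omit the subscript in the unrelaxed case $\omega=1$. Note that $1\le\tau_\omega\le\kappa_\omega$. Since $\rho(E_\omega)^k\le\|E_\omega^k\|_S\le\|E_\omega\|_S^k$, the least $k$ with $\|E_\omega^k\|_S\le\frac12$ satisfies $\tau_\omega\lesssim k\lesssim\kappa_\omega$.

The product of the $S$-adjoint of $E_\omega$ with $E_\omega$ is $I-\bar B_\omega S$, where
\[
\bar B_\omega=\omega(2-\omega)(D+\omega L^*)^{-1}D(D+\omega L)^{-1}
\]
is the symmetrized preconditioner. Inverting $\bar B_\omega$ gives the standard identity (cf.~\cite{XZ})
\begin{equation}
\label{xz}
\kappa_\omega=\frac1{\omega(2-\omega)}\sup_{\mu\ne0}\frac{\|(D+\omega L^*)\mu\|_{D^{-1}}^2}{\|\mu\|_S^2}.
\end{equation}

\subsection{Relevant existing results}
Oswald~\cite{Oswald} bounded the triangular part of an $N\times N$ SPD matrix by $O(\log N)$ times its norm. The block version of this estimate, combined with~\cite[Lemma~4.5]{Park}, already yields $\kappa\lesssim N^{4/3}\log^2N$. For matrices, Oswald and Zhou~\cite{OZ} removed the logarithm for a suitably chosen ordering. Theorem~\ref{Thm:upper} removes it for every ordering in the present setting. It is a modest refinement, and our main results are those of Sections~\ref{Sec:energy} and~\ref{Sec:spectral}.

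Sun and Ye~\cite{SY} showed that Gauss--Seidel can be much slower than damped Jacobi. Their matrix has constant off-diagonal entries, so all orderings are equivalent by symmetry. A cubic array has no such symmetry, and its Laplace rates do depend on the ordering. We are not aware of earlier lower bounds for reflections that distinguish the two models under every ordering. The sources of individual tools are given where they are used.

\section{Geometric assumptions and a general upper bound}
\label{Sec:upper}
In this section, we specify two classes of configurations and prove an upper bound for the larger one.

\subsection{Geometric assumptions}
The first class is that of~\cite[Assumption~4.1]{Park}.

\begin{assumption}
\label{Ass:sep}
For a fixed $\beta\in(0,1]$, each hole $O_i$ lies in a ball $B(x_i,a_i)$, and the enlarged balls $U_i=B(x_i,(1+\beta)a_i)$ are pairwise disjoint subsets of $\Omega$.
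\end{assumption}

Under this assumption, \cite[Lemma~4.5]{Park}, applied to a subfamily $J$ of the holes, states that
\begin{equation}
\label{jacobi}
\|\mu\|_D^2\lesssim\|\mu\|_S^2\lesssim(\#J)^{2/3}\|\mu\|_D^2\qquad\text{if $\mu$ is supported on $J$}.
\end{equation}
Hence the parallel iteration $I-\omega D^{-1}S$, with a suitable $\omega\eqsim N^{-2/3}$, halves the error in $O(N^{2/3})$ steps.

\begin{assumption}
\label{Ass:array}
We have $N=m^3$ with $m\ge2$, and $\Omega=B(0,2m)$. The cube $Q=(-\frac m2,\frac m2)^3$ is divided into unit cells $Q_i$, $i\in\{1,\ldots,m\}^3$. For fixed $a_0>0$ and $\beta\in(0,1]$, the holes are balls $O_i=B(x_i,a_i)$ with $a_i\ge a_0$ and $U_i=B(x_i,(1+\beta)a_i)\subset Q_i$.
\end{assumption}

The radii may differ, and the holes need not be centered in their cells. The \emph{lexicographic} ordering compares $i_1$ first, then $i_2$, then $i_3$. The \emph{checkerboard} ordering runs lexicographically through the indices with even sum, and then through those with odd sum.

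By~\cite[Lemma~4.4]{Park}, used with $\beta/2$ in place of $\beta$, each $w\in V$ agrees on $O_i$ with an element of $V$ of norm $\lesssim\|w\|_{H^1(U_i')}$, where $U_i'=B(x_i,(1+\frac\beta2)a_i)$. On cubic arrays we thus have
\begin{equation}
\label{local}
\|P_iw\|_A\lesssim\|w\|_{H^1(U_i')}.
\end{equation}

\subsection{An upper bound for all orderings}
We use the dyadic splitting of a triangle, as in~\cite{Oswald}. When small blocks have small norms, the levels sum geometrically. This is the mechanism of the Christ--Kiselev lemma~\cite{CK}.

\begin{lemma}
\label{Lem:truncation}
Let $n$ Hilbert spaces be indexed by a totally ordered set, and let $b_{ij}$ be bilinear forms on pairs of them. Let $\frac13\le\theta\le1$. Suppose that
$|\sum_{i,j}b_{ij}(g_i,f_j)|\le C(\#J)^\theta\|g\|\|f\|$
whenever $f$ and $g$ are supported on a set $J$, where $\|f\|^2=\sum_j\|f_j\|^2$. Then, for all $f$ and $g$,
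\[
\Bigl|\sum_{j\prec i}b_{ij}(g_i,f_j)\Bigr|\lesssim Cn^\theta\|g\|\|f\|.
\]
\end{lemma}
\begin{proof}
Number the indices $0,\ldots,n-1$ in order. For each pair $j\prec i$, exactly one dyadic interval has $j$ in its left half and $i$ in its right half. The intervals of length $2^l$ are disjoint, so by the Cauchy--Schwarz inequality they contribute at most $C2^{l\theta}\|g\|\|f\|$. Now sum over $l\le\lceil\log_2n\rceil$.
\end{proof}

\begin{theorem}
\label{Thm:upper}
Under Assumption~\ref{Ass:sep}, for both models, every ordering, and every $0<\omega<2$,
\begin{equation}
\label{relax}
\kappa\lesssim N^{4/3},\qquad \kappa_\omega\eqsim\frac{1+\omega^2\kappa}{\omega(2-\omega)}.
\end{equation}
In particular, $\inf_\omega\kappa_\omega\eqsim\kappa^{1/2}$.
\end{theorem}
\begin{proof}
Lemma~\ref{Lem:truncation} and~\eqref{jacobi} give $\|L^*\mu\|_{D^{-1}}\lesssim N^{2/3}\|\mu\|_D\lesssim N^{2/3}\|\mu\|_S$. The first estimate follows from~\eqref{xz}.

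Let $\nu_\omega^2$ be the supremum in~\eqref{xz}. A vector supported on the first hole shows that $\nu_\omega\ge1$. Since $D+\omega L^*=(1-\omega)D+\omega(D+L^*)$, we also have $|\nu_\omega-\omega\nu_1|\lesssim1$. Hence $\nu_\omega\eqsim1+\omega\nu_1$, which is the second estimate.
\end{proof}

\section{Energy contraction on cubic arrays}
\label{Sec:energy}
In this section, we find the smallest order of $\kappa$ that an ordering can achieve for each model. Assumption~\ref{Ass:array} is in force for the rest of the paper.

\subsection{Constant densities}
Let $f_i$ be a scalar for the Laplace problem and a vector in $\mathbb R^3$ for the Stokes problem. We identify $f=(f_i)$ with the element of $W^*$ given by
\[
\langle f,\gamma w\rangle=\sum_if_i\cdot\bar w_i,
\]
where $\bar w_i$ is the mean of $w$ over $\Gamma_i$. An \emph{edge} $e$ is a pair of indices $e^-$ and $e^+=e^-+\be_c$. For a function $q$ of the index, set $(dq)_e=q(e^+)-q(e^-)$, and let $d^t$ be the transpose of $d$. The Poincar\'e and trace inequalities give
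\begin{equation}
\label{poincare}
\|w-\bar w_i\|_{L^2(Q_i)}+\|w-\bar w_i\|_{L^2(\partial Q_i)}\lesssim\|\nabla w\|_{L^2(Q_i)}.
\end{equation}

\begin{lemma}
\label{Lem:forces}
For both models, every $w\in V$, and every index set $J$,
\begin{equation}
\label{means}
\sum_{i\in J}|\bar w_i|^2\lesssim(\#J)^{2/3}\|w\|_A^2,\qquad |d\bar w|\lesssim\|w\|_A.
\end{equation}
Consequently, $\|f\|_D\lesssim|f|$, and $\|d^tz\|_S\lesssim|z|$ for every edge function $z$. For the Stokes problem and scalar $p\in H_0^1(Q)$, we have in addition
\begin{equation}
\label{gradient}
\|f\|_S\lesssim\|\nabla p\|_{L^2}\qquad\text{if } f_i=\int_{Q_i}\nabla p\,dx.
\end{equation}
\end{lemma}
\begin{proof}
The first bound in~\eqref{means} follows from~\eqref{poincare}, H\"older's inequality on $\bigcup_{i\in J}Q_i$, and $\|w\|_{L^6}\lesssim\|w\|_A$. For the second, compare $\bar w_{e^-}$ and $\bar w_{e^+}$ with the mean over the common face of their cells. The two consequences follow by duality. Finally, $\dv w=0$ gives
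\[
\sum_if_i\cdot\bar w_i=\sum_i\int_{Q_i}\nabla p\cdot(\bar w_i-w)\,dx,
\]
and~\eqref{poincare} yields~\eqref{gradient}.
\end{proof}

We need two standard constructions. First, for the Stokes problem there are $w^1,w^2,w^3\in V$ with
\begin{equation}
\label{translation}
w^c=\be_c\ \text{ on }Q,\qquad\|w^c\|_A^2\lesssim m.
\end{equation}
Take $w^c=\frac12\operatorname{curl}(\chi(x/m)\,\be_c\times x)$, where $\chi\in C_c^\infty(B(0,2))$ equals one on $B(0,1)$. For the Laplace problem, $\chi(x/m)$ plays the same role.

Second, let $Y$ be a cube, let $s\in\{2,4\}$, and let $\phi\in L^s(Y)$ have mean zero. Bogovski\u\i's theorem~\cite[Theorem~III.3.1]{Galdi} provides
\begin{equation}
\label{bogovskii}
p\in W_0^{1,s}(Y)^3,\qquad\dv p=\phi,\qquad\|\nabla p\|_{L^s}\lesssim\|\phi\|_{L^s}.
\end{equation}
By scaling, the constant does not depend on $Y$. We extend $p$ by zero, and we regard functions of the index as cellwise constant functions when applying~\eqref{bogovskii}.

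\subsection{Lower bounds for all orderings}
The next lemma shows that a sweep contracts poorly if discarding the first few components of a vector can greatly increase its energy.

\begin{lemma}
\label{Lem:segment}
Let $J$ be a terminal segment of the ordering, and let $\mu_J$ be the restriction of $\mu\ne0$ to $J$. Then
\[
\kappa^{1/2}\ge\frac{\|\mu_J\|_S^2}{2\|\mu\|_D\|\mu\|_S}.
\]
\end{lemma}
\begin{proof}
For $i\in J$, we have $(L^*\mu)_i=(L^*\mu_J)_i$. Thus
\[
\|\mu_J\|_S^2=\|\mu_J\|_D^2+2\langle\mu_J,L^*\mu\rangle\le2\langle\mu_J,(D+L^*)\mu\rangle,
\]
and~\eqref{xz} bounds the right-hand side by $2\kappa^{1/2}\|\mu\|_D\|\mu\|_S$.
\end{proof}

\begin{theorem}
\label{Thm:lower}
Under Assumption~\ref{Ass:array}, every ordering satisfies
\[
\kappa\eqsim N^{4/3}\quad\text{for the Stokes problem},\qquad
\kappa\gtrsim N^{2/3}\quad\text{for the Laplace problem}.
\]
For every $0<\omega<2$, it follows that $\kappa_\omega\gtrsim N^{2/3}$ and $\kappa_\omega\gtrsim N^{1/3}$, respectively.
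\end{theorem}
\begin{proof}
For the Laplace problem, take $f_i=1$ for all $i$. Testing with $\chi(x/m)$ gives $\|f\|_S\gtrsim m^{5/2}$, whereas $\|f\|_D\lesssim m^{3/2}$. Lemma~\ref{Lem:segment}, with $J$ the set of all holes, gives $\kappa\gtrsim m^2$.

For the Stokes problem, let $J$ consist of the last $\lfloor N/2\rfloor$ holes. Apply~\eqref{bogovskii} on $Q$ with $s=2$ to $\phi=1_J-\#J/N$. We use each component of the resulting field $p$ as a pressure, and set
\[
f_i^c=\int_{Q_i}\nabla p_c\,dx,\qquad c=1,2,3.
\]
Lemma~\ref{Lem:forces} gives $\|f^c\|_D+\|f^c\|_S\lesssim m^{3/2}$. On the other hand,
\[
\sum_{c=1}^3\langle f_J^c,\gamma w^c\rangle=\sum_{i\in J}\int_{Q_i}\dv p\,dx=\#J\Bigl(1-\frac{\#J}N\Bigr)\gtrsim m^3.
\]
By~\eqref{translation}, $\|f_J^c\|_S^2\gtrsim m^5$ for some $c$. Lemma~\ref{Lem:segment} now gives $\kappa\gtrsim m^4$. The other assertions follow from Theorem~\ref{Thm:upper}.
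\end{proof}

\subsection{An optimal ordering for the Laplace problem}
A scalar test function can be multiplied by a cutoff between two layers of holes without leaving $V$. This gives a matching upper bound.

\begin{theorem}
\label{Thm:lex}
Under Assumption~\ref{Ass:array}, consider the Laplace problem with an ordering along which $i_1$ is nondecreasing, such as the lexicographic one. Then $\kappa\eqsim N^{2/3}$, and $\kappa_\omega\eqsim N^{1/3}$ for $\omega=N^{-1/3}$.
\end{theorem}
\begin{proof}
By~\eqref{xz}, \eqref{relax}, and Theorem~\ref{Thm:lower}, it suffices to prove $\|L^*\mu\|_{D^{-1}}\lesssim m\|\mu\|_S$.

Extend $w\in V$ by zero. On each plane $\Pi$ orthogonal to $\be_1$, integration in the normal direction gives
\begin{equation}
\label{plane}
\int_\Pi w^2\le4m\|w\|_A^2,\qquad\int_\Pi w^4\le4\|w\|_{L^6}^3\|w\|_A\lesssim\|w\|_A^4.
\end{equation}
Let $J_k=\{i:i_1=k\}$. The second inequality, H\"older's inequality, and~\eqref{local} imply
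\begin{equation}
\label{layer}
\sum_{i\in J}\|P_iw\|_A^2\lesssim(\#J)^{1/2}\|w\|_A^2,\qquad J\subset J_k.
\end{equation}
By duality, $\|\mu\|_S^2\lesssim(\#J)^{1/2}\|\mu\|_D^2$ for $\mu$ supported on such a set $J$. Let $L_0$ be the part of $L$ that couples holes of the same layer. Since $\#J_k=m^2$, Lemma~\ref{Lem:truncation} gives $\|L_0^*\mu\|_{D^{-1}}\lesssim m\|\mu\|_D\lesssim m\|\mu\|_S$ for all $\mu$.

Now put $u=u(\mu)$, and let $u_k$ be generated by the components of $\mu$ with $i_1>k$, where $1\le k<m$. Choose a cutoff $0\le\chi_k\le1$ depending only on the first coordinate, equal to one on these holes and zero on the others. We may assume that $|\nabla\chi_k|\lesssim1$ and that the gradients are supported in disjoint slabs $\Sigma_k$ of thickness at most one. By~\eqref{plane},
\[
|a(u_k,w)|=|a(u,\chi_kw)|\lesssim\bigl(\|u\|_A+m^{1/2}\|\nabla u\|_{L^2(\Sigma_k)}\bigr)\|w\|_A.
\]
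Therefore $\sum_k\|u_k\|_A^2\lesssim m\|u\|_A^2$. Using~\eqref{layer} again, we obtain
\[
\|(L-L_0)^*\mu\|_{D^{-1}}^2=\sum_{k<m}\sum_{i\in J_k}\|P_iu_k\|_A^2\lesssim m\sum_{k<m}\|u_k\|_A^2\lesssim m^2\|\mu\|_S^2.\qedhere
\]
\end{proof}

\begin{remark}
The spectrum of $\bar B_\omega S$ lies in $[\kappa_\omega^{-1},1]$. In the setting of Theorem~\ref{Thm:lex}, $\bar B_\omega$ with $\omega=N^{-1/3}$ is therefore a one-level SPD preconditioner with condition number $O(N^{1/3})$.
\end{remark}

\begin{remark}
Theorems~\ref{Thm:lower} and~\ref{Thm:lex} remain valid when each $W_i^*$ is replaced by a Galerkin subspace containing the constant densities. Indeed, restriction cannot increase the supremum in~\eqref{xz}, and the lower bounds use only constant densities. The lexicographic values in~\cite[Table~2]{Park}, divided by $N^{2/3}$, are $0.379$, $0.288$, $0.265$, and $0.256$.
\end{remark}

\section{Asymptotic convergence on cubic arrays}
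\label{Sec:spectral}
In this section, we prove the lower bounds for $\tau$. Since $\tau_\omega\ge1$, we may assume throughout that $m$ is large.

Set $s_{ij}=1$ for $j\prec i$, $s_{ij}=-1$ for $j\succ i$, and $s_{ii}=0$. We study the skew form
\[
b(\mu,\lambda)=\langle\mu,(L-L^*)\lambda\rangle=\sum_{i,j}s_{ij}\langle\mu_i,S_{ij}\lambda_j\rangle,
\qquad M=\sup_{\mu,\lambda\ne0}\frac{|b(\mu,\lambda)|}{\|\mu\|_S\|\lambda\|_S}.
\]

\subsection{A spectral criterion}
Kahan~\cite{Kahan} showed that an arbitrary perturbation $R$ moves the eigenvalues of an $n\times n$ Hermitian matrix by $O(\|R\|\log n)$. Our blocks are infinite-dimensional, so we prove a variant.

\begin{lemma}
\label{Lem:kahan}
Let $T$ be a compact self-adjoint operator with norm $t$ and with $n$ eigenvalues of modulus greater than one, counted with multiplicity. Let $\|R\|\le\vartheta$, where $\vartheta\ge1$. There is an absolute constant $C$ such that $t\ge C\vartheta\log(n+2)$ implies $\rho(T+R)\ge t/4$.
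\end{lemma}
\begin{proof}
Changing both signs if necessary, we assume that $t$ is an eigenvalue of $T$. Suppose that $Z=T+R$ has $\rho(Z)<t/4$. Write $Z=T_1+Z_0$, where $T_1$ is the spectral part of $T$ outside $[-1,1]$. It has rank $n$, and $\|Z_0\|\le2\vartheta\le t/8$.

For $|z|\ge t/4$, the operator $F(z)=T_1(z-Z_0)^{-1}$ has norm at most $8$, and $z-Z=(I-F(z))(z-Z_0)$. The determinant $\Delta(z)$ of $I-F(z)$ on the range of $T_1$ is analytic and nonzero there, with $|\Delta|\le9^n$ and $\Delta(\infty)=1$. Harnack's inequality for $n\log9-\log|\Delta|$ gives $|\Delta(z)|\ge9^{-2n}$ for $|z|\ge t/2$. The inverse of $I-F$ on the range of $T_1$ then has norm at most $9^{n-1}/|\Delta|\le9^{3n}$. Since $(I-F)^{-1}=I+(I-F)^{-1}F$, we get
\[
v(z):=\log\bigl(2\vartheta\|(z-Z)^{-1}\|\bigr)\le(3n+1)\log9,\qquad|z|\ge t/2.
\]
The function $v$ is subharmonic in the half-strip $\re z>t/2$, $|\im z|<3\vartheta$. It tends to $-\infty$ at infinity, and it is nonpositive on the horizontal sides because $T$ is self-adjoint. By the maximum principle,
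\[
v(z)\le2(3n+1)(\log9)\,e^{-(\re z-t/2)/(3\vartheta)}\cos\frac{\im z}{3\vartheta}.
\]
For large $C$ this gives $v(t)<\log2$, that is, $\|(t-Z)^{-1}\|<1/\vartheta$. But an eigenvector $x$ of $T$ for $t$ satisfies $\|(t-Z)x\|\le\vartheta\|x\|$, a contradiction.
\end{proof}

\begin{proposition}
\label{Prop:criterion}
There is $C=C(\beta,a_0)$ such that, for both models and every ordering, $M\ge C\log N$ implies $\tau\gtrsim M^2$. Moreover, $\tau_\omega\gtrsim M/\log N$ for all $0<\omega<2$.
\end{proposition}
\begin{proof}
In the $S$-inner product, $T=-\mathrm iS^{-1}(L-L^*)$ is self-adjoint with norm $M$. We first bound its Hilbert--Schmidt norm. For $j\ne i$, each $w\in H_j$ solves the homogeneous equation in $U_i$. Interior estimates give $|w(x)|+|\nabla w(x)|\lesssim\|w\|_A$ on $U_i'$. Summing the square of~\eqref{local} over an orthonormal basis of $H_j$ shows that $P_i|_{H_j}$ has Hilbert--Schmidt norm $O(1)$. Up to signs, these operators represent the blocks of $b$ relative to the $D$-norm. As $\|\cdot\|_D\lesssim\|\cdot\|_S$, the Hilbert--Schmidt norm of $T$ is $O(N)$. Thus $O(N^2)$ of its eigenvalues exceed one in modulus.

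Put $\alpha=(2-\omega)/\omega$. From $2(\omega^{-1}D+L)=S+\alpha D+L-L^*$, we obtain the classical Cayley representation (see~\cite[Section~8.3]{SB})
\[
E_\omega=(\mathcal C-I)(\mathcal C+I)^{-1},\qquad\mathcal C=\alpha S^{-1}D+\mathrm iT.
\]
Here $S^{-1}D$ is positive, with norm $O(1)$. Suppose that $M\ge C\omega^{-1}\log N$ with $C$ large. Lemma~\ref{Lem:kahan}, applied to $-\mathrm i\mathcal C$, gives a spectral value $z$ of $\mathcal C$ with $|z|\ge M/4$. The numerical range gives $0\le\re z\lesssim\alpha$. Hence
\[
\frac1{\tau_\omega}\le1-\Bigl|\frac{z-1}{z+1}\Bigr|^2=\frac{4\re z}{|z+1|^2}\lesssim\frac\alpha{M^2}.
\]
This proves the first assertion. It also proves the second in this case, because $\alpha\lesssim M$.

If instead $M<C\omega^{-1}\log N$, note that $E_\omega-(1-\omega)I$ is compact, since $L$ is. Therefore $\rho(E_\omega)\ge|1-\omega|$ and $\tau_\omega\ge(2\omega)^{-1}\gtrsim M/\log N$.
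\end{proof}

\subsection{Crossing edges}
The Green function of $\Omega$, which is matrix-valued in the Stokes case, has the form
\[
G(x,y)=G_0(x-y)+m^{-1}G_1(x/m,y/m).
\]
Here $G_1$ is smooth on $B(0,2)^2$ and independent of $m$. The singular part $G_0(x)$ is $(4\pi|x|)^{-1}$ for the Laplace problem and $(8\pi|x|)^{-1}(I+xx^t/|x|^2)$ for the Stokes problem. Hence there is an absolute $\varepsilon\in(0,\frac12)$ such that, for distinct $x,y\in B(0,\varepsilon m)$ and each fixed $k\ge0$,
\begin{equation}
\label{green}
\xi\cdot G(x,y)\xi\gtrsim\frac{|\xi|^2}{|x-y|},\qquad
|\nabla^kG|\lesssim|x-y|^{-1-k},\qquad|\nabla^k(G^{-1})|\lesssim|x-y|^{1-k}.
\end{equation}
The last bound concerns the pointwise inverse and follows from the first two. If $G_{ij}$ is the mean of $G$ over $\Gamma_i\times\Gamma_j$, then constant densities satisfy
\[
(g,f)_S=\sum_{i,j}g_i\cdot G_{ij}f_j,\qquad b(g,f)=\sum_{i,j}s_{ij}\,g_i\cdot G_{ij}f_j.
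\]

Fix a cube $X\subset B(0,\varepsilon m/100)$ made of cells, whose side $r\eqsim m$ is a power of two. We identify a cube made of cells with its index set. Let $n=r^3$, and let $k(i)\in\{1,\ldots,n\}$ be the position of $i\in X$ in the induced ordering. An edge of $X$ has both endpoints in $X$.

Let $\delta$ be the largest number for which $X$ can be divided into consecutive segments $T_1\prec T_2\prec T_3\prec T_4$, possibly empty, with at least $\delta$ edges between $T_1$ and $T_3$ and at least $\delta$ edges between $T_2$ and $T_4$.

\begin{lemma}
\label{Lem:crossing}
For both models, $M+1\gtrsim\delta/m$.
\end{lemma}
\begin{proof}
Select $\delta$ edges of each kind. Let $f^l$ assign to each index of $T_l$ the number of selected edges incident to it, multiplied by $\be_1$ in the Stokes case. Put $f=f^1-f^3$ and $g=f^2-f^4$. Lemma~\ref{Lem:forces} gives $\|f\|_S^2+\|g\|_S^2\lesssim\delta$. Among the pairs occurring in $b(g,f)$, the sign $s_{ij}$ is negative only on $T_2\times T_3$. By~\eqref{green},
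\[
b(g,f)-(g,f)_S=2(f^2,f^3)_S\gtrsim\delta^2/m.
\]
The left-hand side is $\lesssim(M+1)\delta$.
\end{proof}

Every ordering has many crossings of this kind. The proof adapts the bisection argument behind Gromov's approximation of hyperbolic spaces by trees~\cite{Gromov}. Related results on crossings in circular drawings are given in~\cite{HIMW}.

\begin{lemma}
\label{Lem:grid}
For every ordering, $\delta\gtrsim m^2/\log m$.
\end{lemma}
\begin{proof}
For $0\le k\le l\le n$, let $\mathcal N(k,l)$ count the edges of $X$ joining a position $\le k$ to a position $>l$. Put $\mathcal N_k=\mathcal N(k,k)$. Dividing the positions at $k\le j\le l$, the definition of $\delta$ gives
\[
\mathcal N(k,l)\ge\min\{\mathcal N(k,j),\mathcal N(j,l)\}-\delta.
\]
Also $\mathcal N(j,j+1)\ge\mathcal N_j-6$. Repeated bisection yields, for $k<l$,
\begin{equation}
\label{chain}
\mathcal N(k,l)\ge\min_{k\le j<l}\mathcal N_j-6-\delta\lceil\log_2n\rceil.
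\end{equation}
Call $[k,l]$ \emph{good} if $\max\{\mathcal N_k,\mathcal N_l\}\le\mathcal N_j$ for all $k<j<l$. The interval $[0,n]$ is good. Splitting a good interval at a point that minimizes $\mathcal N_j$ over its interior gives two good intervals. By repeatedly keeping the longer one, we reach a good interval with $n/3<l-k\le2n/3$.

For this interval, $\mathcal N_l\le\mathcal N_{k+1}\le\mathcal N_k+6$. By~\eqref{chain}, the number of edges leaving the positions $k+1,\ldots,l$ is
\[
\mathcal N_k+\mathcal N_l-2\mathcal N(k,l)\le18+2\delta\lceil\log_2n\rceil.
\]
By the edge-isoperimetric inequality~\cite{BL}, a set containing between one third and two thirds of the $r\times r\times r$ grid has $\gtrsim r^2$ outgoing edges. The claim follows.
\end{proof}

\begin{theorem}
\label{Thm:both}
Under Assumption~\ref{Ass:array}, for both models, every ordering, and every $0<\omega<2$,
\[
\tau\gtrsim\frac{N^{2/3}}{\log^2N},\qquad\tau_\omega\gtrsim\frac{N^{1/3}}{\log^2N}.
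\]
For the checkerboard ordering, $\tau\eqsim\kappa\eqsim N^{4/3}$.
\end{theorem}
\begin{proof}
Lemmas~\ref{Lem:crossing} and~\ref{Lem:grid} give $M\gtrsim m/\log m$, and Proposition~\ref{Prop:criterion} applies. For the checkerboard ordering, halve $X$ in the first coordinate. Let $T_1,T_3$ be the even and odd indices of the first half, and let $T_2,T_4$ be those of the second half. This shows that $\delta\gtrsim m^3$, so $M\gtrsim m^2$ and $\tau\gtrsim m^4$. Theorem~\ref{Thm:upper} gives the reverse bound.
\end{proof}

\subsection{The Stokes problem}
We now show that $M$ is much larger than $m$ for the Stokes problem. Lemmas~\ref{Lem:variation} and~\ref{Lem:arcs} show that, if $M$ is small, neighboring holes are usually visited at nearby times. In that case, a pressure depending on the visiting time has a small gradient. Lemma~\ref{Lem:area} shows that such pressures give a large value of $b$. Throughout, put
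\[
\tM=(M+m)\log m.
\]
Each subset of $X$ is ordered cyclically, with its first index following its last.

\begin{lemma}
\label{Lem:variation}
Let $Y\subset X$ be a cube of cells with side $t\ge2$. For a function $\Phi$ on $Y$, let $\phi_j=\Phi(j)-\Phi(j')$, where $j'$ is the cyclic predecessor of $j$ in $Y$. For the Stokes problem,
\[
\sum_{e\subset Y}|(d\Phi)_e|^2\lesssim t^2\tM^2|\phi|^2.
\]
\end{lemma}
\begin{proof}
We may take $\Phi$ real. We have $\sum_j\phi_j=0$ and $\Phi(i)=\text{const}+\frac12\sum_js_{ij}\phi_j+\frac12\phi_i$. By duality, it suffices to show that
\begin{equation}
\label{goal}
\Bigl|\sum_{i,j\in Y}s_{ij}g_i\phi_j\Bigr|\lesssim t\tM|z||\phi|,\qquad g=d^tz,
\end{equation}
for every real function $z$ on the edges of $Y$. Choose $p$ by~\eqref{bogovskii} with $s=2$, so that $\|\nabla p\|_{L^2}+t^{-1}\|p\|_{L^2}\lesssim|\phi|$.

We first insert the Green matrix into~\eqref{goal}. Let $\theta$ be smooth, zero on $B(0,4)$, and one outside $B(0,8)$. Define
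\[
\Theta(x,y)=\theta(x-y)\bigl(G(x,y)^t\bigr)^{-1},\qquad R(x,y)=\Theta(x,y)p(y).
\]
The rows of $G(x,\cdot)$ are divergence-free, so
\[
\dv_y\bigl(\theta(x-y)p(y)\bigr)=\sum_c\be_c\cdot G(x,y)\nabla_yR_c(x,y).
\]
Set $x=x_i$ and integrate over $Q_j$. The integrand vanishes if the two cells coincide or touch. Otherwise, $|G(x_i,y)-G_{ij}|\lesssim|i-j|^{-2}$ and $|\nabla_yR|\lesssim|i-j||\nabla p|+|p|$. The remaining part $\dv_y((1-\theta)p)$ of $\dv p$ contributes only for $|i-j|\lesssim1$. Hence
\begin{gather}
\phi_j=\sum_c\be_c\cdot G_{ij}\int_{Q_j}\nabla_yR_c(x_i,y)\,dy+\epsilon_{ij},\label{insert}\\
|\epsilon_{ij}|\lesssim\frac{\|\nabla p\|_{L^2(Q_j)}}{1+|i-j|}+\frac{\|p\|_{L^2(Q_j)}}{(1+|i-j|)^2}.\notag
\end{gather}
Young's inequality gives $\sum_{i,j}|g_i\epsilon_{ij}|\lesssim t^2|z||\phi|$, which is admissible in~\eqref{goal}.

Next, we separate the variables in $\Theta$. Use a smooth dyadic partition in $|x-y|$ and, at scale $\sigma$, a partition of unity in $x$ of mesh size $\sigma$. On $Y\times Y$, this writes $\Theta$ as a sum of pieces $\Theta_\Delta$ over $O(\log m)$ scales $4\le\sigma\le2t$. Each piece is supported in $\Delta\times\Delta$, where $\Delta$ is a cube of side comparable to $\sigma$, and $|\nabla^k\Theta_\Delta|\lesssim\sigma^{1-k}$ by~\eqref{green}. The tripled cubes $3\Delta$ of one scale have bounded overlap. Expand $\Theta_\Delta$ in a real Fourier series on $2\Delta\times2\Delta$ and multiply by cutoffs equal to one on $\Delta$. This gives
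\[
\Theta_\Delta(x,y)=\sum_{l,l'}C_{ll'}\psi_l(x)\psi_{l'}(y),\qquad\sum_{l,l'}(1+|l|)(1+|l'|)|C_{ll'}|\lesssim\sigma,
\]
where $\psi_l$ is supported in $2\Delta$, $|\psi_l|\le1$, and $|\nabla\psi_l|\lesssim(1+|l|)/\sigma$.

When the main term of~\eqref{insert} is substituted into~\eqref{goal}, the $(c,c')$ entry of $C_{ll'}$ is multiplied by $b(\hat g,\hat f)$, where
\[
\hat g_i=\psi_l(x_i)g_i\be_c,\qquad\hat f_j=\int_{Q_j}\nabla(\psi_{l'}p_{c'})\,dy.
\]
Let $z_\Delta$ be the restriction of $z$ to the edges having an endpoint $i$ with $x_i\in2\Delta$. These edges involve $O(\sigma^3)$ cells. The product rule for $d$ and both bounds in~\eqref{means} give
\[
|\langle\hat g,\gamma w\rangle|
=\Bigl|\sum_ez_e\bigl(\psi_l(x_{e^+})\bar w_{e^+}-\psi_l(x_{e^-})\bar w_{e^-}\bigr)\cdot\be_c\Bigr|
\lesssim(1+|l|)|z_\Delta|\|w\|_A.
\]
Thus $\|\hat g\|_S\lesssim(1+|l|)|z_\Delta|$. By~\eqref{gradient},
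\[
\|\hat f\|_S\lesssim(1+|l'|)\bigl(\|\nabla p\|_{L^2(2\Delta)}+\sigma^{-1}\|p\|_{L^2(2\Delta)}\bigr).
\]
Summing over $l,l'$ and the cubes $\Delta$, we find that one scale contributes
\[
\lesssim M|z|\bigl(\sigma\|\nabla p\|_{L^2}+\|p\|_{L^2}\bigr)\lesssim tM|z||\phi|.
\]
Summation over the scales proves~\eqref{goal}.
\end{proof}

For each edge $e$ of $X$, let $I_e\subset X$ be a shortest arc of the cyclic order joining $e^-$ and $e^+$, endpoints included. Define
\[
\ell_e=\#I_e-1,\qquad h_e=\frac{m\ell_e}n,\qquad K_{ej}=\frac{1_{I_e}(j)}{1+|j-e^-|}\quad(j\in X).
\]
We write $\|K\|$ for the Euclidean operator norm of this matrix.

\begin{lemma}
\label{Lem:arcs}
For the Stokes problem, $|h|^2\lesssim m\tM^2$ and $\|K\|\lesssim\tM\log^{3/2}m$.
\end{lemma}
\begin{proof}
Let $Y\subset X$ be a cube of side $t\ge2$, and let $\ell_e(Y)$ be the cyclic distance in $Y$ between the endpoints of $e\subset Y$. Apply Lemma~\ref{Lem:variation} to the function with value $\exp(2\pi\mathrm ik/t^3)$ at the $k$th index of $Y$. This gives
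\begin{equation}
\label{lengths}
\sum_{e\subset Y}\ell_e(Y)^2\lesssim t^5\tM^2.
\end{equation}
The choice $Y=X$ proves the bound for $h$.

Let $K^Y$ be the matrix with entries $1_{I_e}(j)$ for $e\subset Y$ and $j\in Y$, and zero elsewhere. We claim that
\begin{equation}
\label{KY}
\|K^Y\|^2\lesssim t^2\tM^2\log m
\end{equation}
when $t$ is a power of two. Call $e\subset Y$ \emph{short in $Y$} if $\#(I_e\cap Y)-1\le t^3/2$. In this case, $I_e\cap Y$ is an arc of $Y$ of length $\ell_e(Y)$.

Fix $j\in Y$ and $\lambda\ge1$. Consider the short edges with $j\in I_e$ and $\lambda\le\ell_e(Y)<2\lambda$. Their endpoints $e^-$ are covered by $O(1)$ arcs $I$ of $Y$ of length at most $\lambda/2$. For each such arc, take $\Phi=\max\{\lambda/2-\operatorname{dist}(\cdot,I),0\}$, using the cyclic distance in $Y$. Then $|\phi|^2\le\lambda$, and $|(d\Phi)_e|=\lambda/2$ for each edge under consideration with $e^-\in I$. By Lemma~\ref{Lem:variation}, there are $\lesssim t^2\tM^2/\lambda$ such edges. Summing over dyadic $\lambda$ gives
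\[
\sum_{e\text{ short in }Y,\ j\in I_e}\#(I_e\cap Y)\lesssim t^2\tM^2\log m.
\]
The Cauchy--Schwarz inequality in each row now proves~\eqref{KY} for the rows of short edges.

For the other rows, choose cubes $Y=Y_0\subset Y_1\subset\cdots\subset X$ with sides $t_l=2^lt$. Every edge is short in $X$. If $e\subset Y$ first becomes short in $Y_l$, with $l\ge1$, then $\ell_e(Y_l)>t_l^3/16$. By~\eqref{lengths}, this happens for $\lesssim\tM^2/t_l$ edges. In total there are $\lesssim\tM^2/t$ remaining rows, each with at most $t^3$ nonzero entries. Bounding their norm by the Frobenius norm finishes the proof of~\eqref{KY}.

Finally, for dyadic $2\le t\le r$, let $\mathcal Y_t$ consist of the cubes of side $t$ in $X$ with corners on the grid of spacing $t/2$ based at a corner of $X$. Each index lies in at most eight of them, and $K\lesssim\sum_tt^{-1}\sum_{Y\in\mathcal Y_t}K^Y$ entrywise. Together with~\eqref{KY}, this bounds $\|K\|$.
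\end{proof}

\begin{lemma}
\label{Lem:area}
For the Stokes problem and every ordering,
\[
m^5\lesssim(M+m+\|K\|)(m^3+|h|^2).
\]
\end{lemma}
\begin{proof}
We associate a closed polygon in $V$ with each discrete pressure, and compare two estimates for the signed area of one such polygon.

\emph{Step 1: polygons.} For an edge $e$ of $X$, let $v_e\in V$ be such that $a(v_e,w)$ is the flux of $w$ from $Q_{e^-}$ into $Q_{e^+}$. By~\eqref{green},
\begin{equation}
\label{flux}
|a(v_e,v_{e'})|\lesssim(1+|e^--e'^-|)^{-1}.
\end{equation}
Let $X^\circ$ be $X$ without its outer layer of cells. For $i\in X^\circ$, the divergence theorem gives $\sum_{e^-=i}v_e=\sum_{e^+=i}v_e$.

Take positions modulo $n$, and traverse $I_e$ from $e^-$ to $e^+$. Set $\sigma_k(e)=1$ if this path steps from position $k$ to $k+1$, set $\sigma_k(e)=-1$ if it steps from $k+1$ to $k$, and set $\sigma_k(e)=0$ otherwise. Then $\sigma_k(e)-\sigma_{k-1}(e)=1_{\{k(e^-)=k\}}-1_{\{k(e^+)=k\}}$. For a complex function $q$ supported on $X^\circ$, define
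\[
y_k[q]=\sum_e\sigma_k(e)q(e^+)v_e.
\]
With $\partial y_k=y_k-y_{k-1}$, the two preceding identities give
\begin{equation}
\label{increment}
\partial y_k[q]=\sum_{e:\,k(e^-)=k}(dq)_ev_e.
\end{equation}
In particular, $\sum_e(dq)_ev_e=0$. Extend $a$ sesquilinearly, linear in the first argument, and put
\[
\mathcal A(y)=\im\sum_{k=1}^na(y_k,y_{k-1})=\im\sum_{k=1}^na(\partial y_k,y_{k-1}).
\]

\emph{Step 2: an upper bound for the area.} Identify an edge function $f$ with the constant density whose $c$th component on hole $i$ is $f_{(i,i+\be_c)}$. Write $v(f)=\sum_ef_ev_e$. By~\eqref{poincare}, $\|u(f)-v(f)\|_A\lesssim|f|$. This has two consequences. First, $\|dq\|_S\lesssim|dq|$, since $v(dq)=0$. Second, by~\eqref{means},
\[
|a(u(g),u(f))-a(v(g),v(f))|\lesssim(\#J)^{1/3}|g||f|
\]
for real $f,g$ supported on a set $J$ of holes. Define $\hat b(g,f)=\sum_{e,e'}s_{e^-e'^-}\,g_ef_{e'}\,a(v_e,v_{e'})$. Lemma~\ref{Lem:truncation} gives $|\hat b(g,f)-b(g,f)|\lesssim m|g||f|$.

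The area is invariant under translations of the polygon, so~\eqref{increment} yields $\mathcal A(y[q])=\hat b(\im dq,\re dq)$. Therefore
\begin{equation}
\label{area_upper}
|\mathcal A(y[q])|\lesssim(M+m)|dq|^2.
\end{equation}

\emph{Step 3: a large real polygon.} On $X^\circ$, let $\phi_i$ be $\cos(2\pi k(i)/n)$ minus the mean of these values, which is $O(1/m)$. Set $\phi_i=0$ elsewhere. Choose $p$ by~\eqref{bogovskii} on $X^\circ$ with $s=4$. The inequalities of Morrey and H\"older give $\|p\|_{L^\infty}\lesssim m$ and $\|\nabla p\|_{L^2}\lesssim m^{3/2}$.

Let $q_c(i)$ be the flux of $p$ from $Q_{i-\be_c}$ into $Q_i$. Then $q_c$ is supported on $X^\circ$, and
\[
\max|q_c|\lesssim m,\qquad|dq_c|^2\lesssim m^3,\qquad\sum_c\bigl(q_c(i+\be_c)-q_c(i)\bigr)=\phi_i.
\]
By~\eqref{increment} and~\eqref{translation},
\[
\sum_ca\bigl(y_k[q_c]-y_0[q_c],w^c\bigr)=\sum_{k(i)\le k}\phi_i=\frac n{2\pi}\sin\frac{2\pi k}n+O(m^2).
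\]
The variance of this expression over $k$ is $\gtrsim m^6$, while $\|w^c\|_A^2\lesssim m$. Hence, for some $c$, the polygon $\eta_k=y_k[q_c]$ satisfies
\begin{equation}
\label{large}
\Lambda^2:=\frac1n\sum_k\|\eta_k\|_A^2\gtrsim m^5.
\end{equation}

\emph{Step 4: a lower bound for the area.} Put $\zeta=e^{2\pi\mathrm i/n}$, $q(i)=\zeta^{k(i)}q_c(i)$, and $y_k=y_k[q]$. The product rule gives
\begin{equation}
\label{dq}
|dq|^2\lesssim m^3+|h|^2.
\end{equation}
We compare $y_k$ with $\tilde y_k=\zeta^k\eta_k$. Since $\sum_k\|\partial\eta_k\|_A^2\lesssim m^3$, we have
\begin{equation}
\label{area_lower}
\mathcal A(\tilde y)=\sin\frac{2\pi}n\Bigl(n\Lambda^2-\frac12\sum_k\|\partial\eta_k\|_A^2\Bigr)\gtrsim\Lambda^2.
\end{equation}
The difference of the two polygons is
\[
\xi_k=y_k-\tilde y_k=\sum_e\sigma_k(e)q_c(e^+)\bigl(\zeta^{k(e^+)}-\zeta^k\bigr)v_e.
\]
The coefficient of $v_e$ is $O(h_e)$, and it vanishes unless $I_e$ contains the positions $k$ and $k+1$. Two intersecting arcs have the property that one contains an endpoint of the other. Thus~\eqref{flux} gives $\|\xi_k\|_A^2\lesssim\|K\||h|^2$.

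Summation by parts and $\partial\tilde y_k=\zeta^k\partial\eta_k+(\zeta^k-\zeta^{k-1})\eta_{k-1}$ give
\[
\mathcal A(y)-\mathcal A(\tilde y)=\im\sum_k\Bigl(a(\partial y_k,\xi_{k-1})-a(\xi_k,\zeta^k\partial\eta_k)-a\bigl(\xi_k,(\zeta^k-\zeta^{k-1})\eta_{k-1}\bigr)\Bigr).
\]
By~\eqref{flux} and~\eqref{increment}, the sum of the first terms has modulus
\[
\lesssim\sum_{e,j}h_eK_{ej}\sum_{e'^-=j}|(dq)_{e'}|\lesssim\|K\||h||dq|.
\]
In the same way, the second terms contribute $\lesssim\|K\||h||dq_c|$. The third terms contribute at most $2\pi\Lambda\max_k\|\xi_k\|_A$. Combining these bounds with~\eqref{area_upper}, \eqref{dq}, and~\eqref{area_lower}, we obtain
\[
\Lambda^2\lesssim(M+m+\|K\|)(m^3+|h|^2)+\Lambda\|K\|^{1/2}|h|.
\]
Young's inequality absorbs the last term, and~\eqref{large} gives the assertion.
\end{proof}

\begin{theorem}
\label{Thm:stokes}
Under Assumption~\ref{Ass:array}, the unrelaxed Stokes iteration satisfies
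\[
\tau\gtrsim\frac{N^{8/9}}{\log^3N}
\]
for every ordering. For the lexicographic ordering, $\tau\eqsim N^{4/3}$.
\end{theorem}
\begin{proof}
Since $\tM\ge m$, Lemmas~\ref{Lem:arcs} and~\ref{Lem:area} give $m^5\lesssim m\tM^3\log^{3/2}m$. Hence $M\gtrsim m^{4/3}/\log^{3/2}m$ for large $m$, and Proposition~\ref{Prop:criterion} proves the first assertion.

For the lexicographic ordering, $\ell_e\le r^2$, so $|h|^2\lesssim m^3$. Moreover, $j\in I_e$ implies $|j_1-e_1^-|\le1$. All row and column sums of $K$ are therefore $O(m)$, and $\|K\|\lesssim m$. Lemma~\ref{Lem:area} now gives $M\gtrsim m^2$. The second assertion follows from Proposition~\ref{Prop:criterion} and Theorem~\ref{Thm:upper}.
\end{proof}

\section{Conclusion}
\label{Sec:conclusion}
For holes with fixed relative separation, the exponent $2$ in the contraction estimate of~\cite[Theorem~4.8]{Park} can be replaced by $4/3$ and by no smaller number. For the Stokes problem, this remains true when the best ordering is chosen. On cubic arrays, the unrelaxed Stokes iteration is also asymptotically slower than damped parallel reflections under every fixed ordering. For the Laplace problem on the same arrays, lexicographic sweeps attain the optimal order of energy contraction, and under-relaxation makes them faster than parallel reflections.

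Two questions remain. For the best Stokes ordering on cubic arrays, we have located $\tau$ only between $N^{8/9}/\log^3N$ and $N^{4/3}$. For the Laplace problem, we do not know whether every configuration satisfying Assumption~\ref{Ass:sep}, with holes of widely different sizes, has an ordering with $\kappa\lesssim N^{2/3}$.

\end{document}
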